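# Repeated Sales with Costly Supply and Arbitrarily Few Naive Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller without commitment power trades every round with one buyer, whose value is private and persistent. The buyer is either forward-looking ("sophisticated") or myopic ("naive"). Patel, Pountourakis and Taggart showed that a small chance of naivete can protect the seller's revenue, but their guarantee against sophisticated buyers vanishes as the players become patient. We analyze the patient game, and allow the seller to have menus of quantities and public i.i.d. production costs.

Suppose there are finitely many values and quantities, gains from trade at the lowest value, and no ties. We consider equilibria in which the seller never charges less per unit than the lowest value she considers possible, and a buyer with that value breaks ties as a naive buyer would. Above an explicit discount factor that does not depend on the prior, such equilibria exist and all of them give the same buyer behavior and profit. Each sophisticated buyer exactly imitates the naive type, or the lowest type, whose full-information contract he likes best. With costless unit supply, he never pays more than the lowest value. With uniformly distributed costs, any full-support mass of naive buyers raises the seller's profit from almost nothing to at least a quarter of the first-best surplus, up to a discretization error and a bounded search cost. For continuous values and a finite price grid, we prove the corresponding limit result for equilibria with naive-justified prices in which the lowest such price is accepted.

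## 1 Introduction

A supplier who serves the same customer every day can learn from his orders. A customer who understands this will order less, since revealing a high value leads to high prices forever after. If the supplier cannot commit, this *ratchet effect* can prevent learning altogether. The standard prediction for a long relationship is that every customer receives the terms suited to the lowest possible value [Hart and Tirole 1988; Schmidt 1993; Immorlica et al. 2017].

Patel, Pountourakis and Taggart [2025] ask whether this prediction survives when some buyers are naive. They prove a revenue guarantee for a natural family of equilibria, and it holds however rare naive buyers are. But the guarantee is a $\delta(1-\delta)$ fraction of the commitment revenue from sophisticated buyers, where $\delta$ is the discount factor. It therefore disappears in long relationships. They construct a member of the family for one three-value example. The central question remains: can a trace of naivete change what a patient seller earns from patient buyers?

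We show that it can, and that the answer depends on the supply side. If the good is indivisible and free to produce, pretending to have the lowest value costs the buyer nothing, because he is served every day regardless. If a buyer with a higher value is served more often, or in larger quantity, the pretense has a cost. A sophisticated buyer would then like to reveal part of his value. He can do so safely only if someone who truly has that intermediate value behaves the same way. Naive buyers provide this cover, and any positive mass of them is enough.

### 1.1 Model and Contributions

We use the infinite-horizon model of Patel et al. with a richer supply side. In each round a production cost is drawn publicly, and the seller posts a menu of quantities and prices. Their model is the case of one unit at zero cost.

If the buyer were known to have value $x$, the best contract for the seller would supply the efficient quantity at unit price $x$. Let $D(x)$ be its expected quantity and $\Pi(x)$ its expected profit. A buyer with value $v$ gets $(v-x)D(x)$ per round from this contract. Call $x$ an *anchor* if it is the value of a naive type or the lowest value in the prior.

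**Results: Finitely Many Values.** We assume gains from trade at the lowest value and no ties. We study *natural* equilibria, in which prices are undominated and the lowest type breaks ties like a naive buyer. These equilibria may be mixed, non-Markovian and non-monotone. Theorem 1 gives a threshold $\delta_0<1$, independent of the prior, such that the following hold for $\delta\ge\delta_0$.

- A natural equilibrium exists.
- In every natural equilibrium, a sophisticated buyer with value $v$ behaves exactly like a naive buyer whose value is the anchor $b(v)$ maximizing $(v-x)D(x)$.
- Up to a bounded total search cost, the seller earns $\Pi(b(v))$ per round from him and $\Pi(v)$ per round from a naive buyer.

Only the support of the naive buyers affects sophisticated behavior. The profit can therefore jump when the first naive buyers appear, even at a fixed $\delta$. With one unit and uniform costs, it jumps from about zero to at least about a quarter of the first-best surplus, for every distribution on a fine value grid. This fraction does not shrink as $\delta\to1$. With one unit at zero cost the conclusion is negative: sophisticated buyers never pay more than the lowest value.

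**Results: Continuous Values.** Theorem 2 treats atomless sophisticated values, with posted prices drawn from a finite grid and some naive mass in each grid cell. It uses the naive-justified prices of Patel et al., and requires that the lowest such price be accepted. These equilibria exist for large $\delta$, and their per-round profit converges to the same formula as $\delta\to1$.

### 1.2 Related Work

Hart and Tirole [1988] and Schmidt [1993] establish the ratchet effect for unit demand and finitely many values. Devanur et al. [2019] study partial commitment. Immorlica et al. [2017] show that almost any revenue is possible in the infinite-horizon game without refinements, and that refinements including undominated prices select no learning. For general quantities, Laffont and Tirole [1988] show that separation fails with a continuum of types. With two types and patient players, Gerardi and Maestri [2020] obtain either pooling or exclusion of the unproductive type.

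Other known escapes from the ratchet effect use several agents [Immorlica et al. 2017; Ekmekci et al. 2025] or shocks. Acharya and Ortner [2017] have the environment closest to ours, with finitely many types and public productivity shocks. Their principal learns when a shock makes concealment temporarily worth little. In our patient i.i.d. setting, shocks alone produce no learning (Corollary 1). Like them, we use induction on the support of beliefs and the absence of rent for the lowest type.

The outcome we obtain appears in work on imitative deception [Gan et al. 2019; Dawkins et al. 2021]. There the buyer is assumed to commit to a false valuation, and the seller takes it at face value. Dawkins et al. derive the corresponding objective for the buyer, and observe that convex costs leave the seller a profit. Our contribution is to derive this outcome in all natural equilibria of a game where neither side commits and the seller knows that the buyer is almost certainly pretending.

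Our use of behavioral types, and the bounded-posterior argument in Lemma 5, descend from the reputation literature [Kreps and Wilson 1982; Milgrom and Roberts 1982; Fudenberg and Levine 1989] and from Schmidt [1993].

## 2 Notation and Preliminaries

**Game Description.** Values lie in a set $V\subset(0,1]$ of size $n\ge2$. Quantities lie in a finite set $Q\subset[0,1]$ containing $0$ and $1$. The buyer's type $(v,\theta)\in V\times\{N,S\}$ is drawn once from an arbitrary common prior, and $\mu=\Pr[\theta=S]$ is the probability that he is sophisticated. Each round has three steps.

1. A cost function $c:Q\to[0,1]$ with $c(0)=0$ is drawn from a fixed distribution, independently of everything else. Both players observe it.
2. The seller posts a *menu*, which assigns a nonnegative price to some of the positive quantities. The item $(0,0)$ is always available.
3. The buyer picks an item $(q,p)$. He gets $vq-p$ and the seller gets $p-c(q)$.

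Both players discount by $\delta<1$. Continuation payoffs are discounted to the current round, which we number $0$. When $Q=\{0,1\}$, a menu is a posted price or no offer.

**Naive Buyers.** A naive buyer maximizes $vq-p$ in each round, and breaks ties toward the larger quantity.

**Equilibrium.** We use perfect Bayesian equilibrium (PBE) and allow mixing. The seller and the sophisticated types best respond after every history. Beliefs change only with the buyer's choices. They follow Bayes' rule after any choice that has positive probability under the current belief, and are otherwise unrestricted.

Let $\ell$ be the lowest value in the support of the current belief. A PBE is *natural* if two properties hold after every history.

**Property 1 (Undominated Prices).** Every item $(q,p)$ offered by the seller's strategy has $p\ge\ell q$.

**Property 2 (Ties at the Bottom).** If the type $(\ell,S)$ is in the support, he chooses as a naive buyer with value $\ell$ would.

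Property 1 is the lower half of the price refinement of Immorlica et al. [2017], applied to the whole belief. Property 2 only breaks ties, since Property 1 leaves this type no future utility.

**Contracts and Anchors.** Let $\pi(x,c)=\max_{q\in Q}(xq-c(q))$, with maximizer $q(x,c)$. We call the item $(q(x,c),\,x\,q(x,c))$ the *contract of $x$*. Define
$$\Pi(x)=\mathbb E[\pi(x,c)],\qquad D(x)=\mathbb E[q(x,c)],\qquad u(v,x)=(v-x)D(x).$$
The function $D$ is nondecreasing, $D\ge\Pi$, and $\Pi(y)-\Pi(x)\ge(y-x)D(x)$. Even with commitment, the seller earns at most the first-best surplus $\mathbb E[\Pi(v)]/(1-\delta)$.

Sections 3 and 4 use the following assumption.

**Assumption 1.** (a) $\Pi(\min V)>0$. (b) For each $x\in V$, the maximizer $q(x,c)$ is almost surely unique. (c) For each $v\in V$, the numbers $u(v,x)$ with $x\in V$ and $x\le v$ are distinct.

The *anchor set* $A$ of a belief consists of $\ell$ and the values of the naive types in its support. For $v\ge\min A$, let
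$$b_A(v)=\arg\max\{u(v,x): x\in A,\ x\le v\}.$$
The buyer's *apparent value* $a$ is $v$ if he is naive and $b_A(v)$ if he is sophisticated. A sophisticated buyer *imitates* if he picks the item that a naive buyer with value $b_A(v)$ would pick, where $A$ is the current anchor set.

A menu partitions $A$ into *blocks*, according to the item that a naive buyer with each value would pick. The menu *splits* $A$ if there is more than one block.

**Constants.** Let $s=\Pi(\min V)$, and let $\Delta$ be the least distance between two values. Let $g$ be the least distance between two of the numbers in Assumption 1(c), over all $v$. Since $u(v,v)=0$, we have $u(v,x)\ge g$ for $x<v$. Let $\lambda$ be the least positive value of $1-D(x)$ on $V$, or $1$ if there is none. Set
$$C=\frac{5n^2}{\lambda\Delta s},\qquad \delta_0=1-\frac{\min(g,s^2)}{20C}.$$
These constants do not depend on the prior. For $\delta\ge\delta_0$ we have $\delta\ge1/2$ and
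$$\delta\Big(\frac{g}{1-\delta}-2C\Big)>1,\qquad C\le\frac{s}{2(1-\delta)},\qquad 1-\delta<\frac{s^2}{20}.\tag{1}$$

## 3 Warmup: Adding a Premium Tier

Take the distribution from the example of Patel et al., which is uniform on $\{1,10,20\}$. Dividing all values and costs by $20$ matches our normalization. The seller has a basic tier, $q=1/2$, which is free to produce. She also has a premium tier, $q=1$, which costs $1$. The contract of value $1$ is the basic tier at price $1/2$. The contract of value $10$ is the premium tier at price $10$.

A buyer with value $20$ gets $9.5$ from the first contract and $10$ from the second. The seller gets $1/2$ and $9$, respectively. Both would gain by moving this buyer to the premium tier.

Without naive buyers, patient players cannot make the move. Among the buyers who upgrade, the one with the lowest value would lose all future rent. So nobody upgrades, and the seller earns $1/2$ per round.

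Now add naive buyers of all three values, with total probability as small as we like. The lowest type who upgrades is then naive, with value $10$. A sophisticated buyer with value $20$ can follow him and refuse every later price increase. The seller is almost sure that she faces value $20$, but she cannot make him pay more. Her per-round profit from sophisticated buyers rises to
$$\tfrac13\left(\tfrac12+\tfrac12+9\right)=\tfrac{10}{3}.$$
The next section shows that every natural equilibrium has this form.

## 4 Finitely Many Values: General Analysis

### 4.1 Basic Structural Results

**Lemma 1.** *The following hold at every history of a natural equilibrium.*

*(a) If a naive buyer with value $x$ picks an item, then a buyer with value $v$ gains at most $|v-x|\le1$ in the current round by picking another one.*

*(b) If $(\ell,S)$ is in the support, his continuation utility from the start of the round is zero.*

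*(c) The seller's continuation profit from the start of the round is at least $\Pi(\ell)/(1-\delta)$.*

*Proof.* (a) If $xq'-p'\le xq-p$, then $(vq'-p')-(vq-p)\le(v-x)(q'-q)$.

(b) While this type follows his strategy, Bayes' rule applies and the lowest value remains $\ell$. By Property 1 he never gets positive utility, and he can always buy nothing.

(c) Let the seller offer only the contract of $\ell$ in every round. Suppose its quantity is positive. All naive types and all types with value $\ell$ accept it. If some other types declined, the lowest of them would get zero in total by (b), whereas accepting gives him positive utility. So everyone accepts and the belief is unchanged. ∎

### 4.2 Selling to Naive Buyers

We next consider a seller who knows that the buyer is naive. The important point is that she learns quickly even about values of very small probability. She can test for them without disturbing the lowest value.

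**Lemma 2.** *Let the buyer be naive, with a value $a$ whose support is $A\subseteq V$.*

*(a) The seller has an optimal pure policy that satisfies Property 1 and depends only on her belief and the current cost. Her optimal profit $W$ satisfies*
$$\frac{\mathbb E[\Pi(a)]}{1-\delta}-2\lceil\log_2n\rceil\le W\le\frac{\mathbb E[\Pi(a)]}{1-\delta}.\tag{2}$$

*(b) Let $x\in A$, and suppose $D(y)<1$ for all $y\in A$ below $x$. Under any optimal strategy, the expected discounted number of rounds in which value $x$ does not buy the contract of $x$ is at most $C$.*

The proof is in Appendix A. The hypothesis of (b) holds for $x=\min A$. It also holds for $x=b_A(v)$, because $y<x\le v$ and $D(y)=1$ imply $u(v,y)>u(v,x)$.

For a history $h$ at the start of a round, let $J_h(v,x)$ be the expected utility of a buyer with value $v$ who behaves from then on as a naive buyer with value $x$. Let $X(h)$ be the expected discounted quantity bought by behaving as a naive buyer with value $\ell$. Such a buyer pays at most $\ell$ per unit, so
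$$J_h(v,\ell)\ge(v-\ell)X(h).\tag{3}$$

**Lemma 3.** *Let $h$ have anchor set $A$. Suppose that from $h$ on, whatever menus are posted, the sophisticated types in the support imitate. Then every type in the support keeps its apparent value forever. If the seller best responds, then for all $v\ge\ell$ in $V$ and $x\in\{\ell,b_A(v)\}$,*
$$\Big|J_h(v,x)-\frac{u(v,x)}{1-\delta}\Big|\le C,\qquad X(h)\ge\frac{D(\ell)}{1-\delta}-C.$$

*Proof.* The types who pick the item of a block $A'$ are those with apparent value in $A'$. Their values are at least $\min A'$. That value is attained, either by a naive type or by a type with value $\ell$. So the next anchor set is $A'$, and $b_{A'}(v)=b_A(v)$ whenever $b_A(v)\in A'$.

The seller therefore faces the problem of Lemma 2, and every element of $A$ has positive probability as an apparent value. A buyer with value $v\ge x$ who behaves as $x$ gets utility in $[0,1]$ in every round. He gets $(v-x)q(x,c)$ whenever he buys the contract of $x$. Quantities also lie in $[0,1]$. Both bounds now follow from Lemma 2(b). ∎

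### 4.3 Main Result

**Theorem 1.** *Suppose Assumption 1 holds and $\delta\ge\delta_0$. Then the following hold for every prior on $V\times\{N,S\}$.*

1. *There is a natural equilibrium. It can be taken to be pure, Markovian and monotone in the buyer's value.*
2. *In every natural equilibrium, after every history and facing every menu, each sophisticated type in the support imitates with probability one.*
3. *Let $A$ be the anchor set of the prior and $a$ the apparent value. Every natural equilibrium gives the seller the same profit $W$, which is her optimal profit against a naive buyer with value $a$. In particular, $W$ satisfies (2). A sophisticated buyer with value $v$ gets within $C$ of $u(v,b_A(v))/(1-\delta)$.*

Part 3 follows from part 2 and Lemmas 2 and 3. Part 1 is proved in Appendix B.

We prove part 2 by induction on the number of anchors. Fix a natural equilibrium and a nonempty set $A$ with minimum $\ell$. Assume that part 2 holds at all histories with fewer than $|A|$ anchors. This assumption is vacuous when $|A|=1$. Imitation never enlarges the anchor set, so Lemma 3 applies at all those histories. The next two lemmas complete the induction.

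**Lemma 4.** *At a history with anchor set $A$, facing a menu that splits $A$, all sophisticated types in the support imitate.*

*Proof.* Let $A_1,\dots,A_r$ be the blocks, with $\ell\in A_1$. By Property 2, all types with value $\ell$ pick the item of $A_1$. The anchor set after this item is therefore $A_1$. By Lemma 3, the item gives any buyer with value $v>\ell$ a continuation utility of at least $g/(1-\delta)-C$.

It follows that a sophisticated type with $v>\ell$ never picks an item after which $v$ is the lowest value. By Lemma 1, he would gain at most $1$ now and receive nothing later, which is strictly worse by (1).

Now take any other item chosen with positive probability. The lowest value among the types who choose it must belong to a naive type. Hence it is the item of some block $A_j$, and the anchor set after it is exactly $A_j$. So Lemma 3 applies after the item of each block, and no other item is chosen.

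Fix a sophisticated type $v$ in the support, and let $x=b_A(v)\in A_i$. The item of $A_i$ gives him continuation utility at least $u(v,x)/(1-\delta)-C$. Suppose he picks the item of another block $A_j$ with positive probability. He is then in the support and imitates from the next round on. His continuation utility is at most
$$\frac{u(v,b_{A_j}(v))}{1-\delta}+C\le\frac{u(v,x)-g}{1-\delta}+C.$$
His current gain is at most $1$. By (1) he is not best responding, a contradiction. ∎

The harder case is a menu on which all anchors agree. The seller might use such menus to draw sophisticated buyers away from their cover, especially if the cover has tiny probability. We show that this never succeeds.

**Lemma 5.** *At a history with anchor set $A$, facing a menu that does not split $A$, all types in the support pick the anchors' item.*

*Proof.* Say that the buyer *defects* if he picks any other item from such a menu. Call a history $h$ *starved* if its anchor set is $A$ and $X(h)\le1/\delta$.

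*Step 1: if defection has positive probability, then the history $h'$ following the anchors' item is starved.* Naive types and types with value $\ell$ never defect, so $h'$ has anchor set $A$. Take an item chosen by defectors, and let $v>\ell$ be the lowest value choosing it. By Lemma 1, this type gains at most $v-\ell$ now and gets nothing later. By (3), he gives up at least $\delta(v-\ell)X(h')$. Hence $X(h')\le1/\delta$.

It remains to show that no history is starved. Suppose otherwise. Let $\rho(h)>0$ be the probability that the belief at $h$ assigns to value $\ell$, and let $\rho^*$ be its supremum over starved histories. Choose a starved history $h$ with
$$\rho(h)\ge(1-s/2)\rho^*.$$
Let $h_0=h,h_1,\dots$ be the random path generated by the seller's strategy against a buyer who behaves as naive $\ell$. Let $\sigma\le\infty$ be the first round on this path whose menu splits $A$. A buyer drawn from the belief at $h$ follows this path until he defects or round $\sigma$ arrives.

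*Step 2: the buyer defects before round $\sigma$ with probability at most $s/2$.* Fix the path and a finite $t\le\sigma$. Value $\ell$ never defects. By Bayes' rule, the probability of no defection before round $t$ is therefore $\rho(h)/\rho(h_t)$. Before $\sigma$, the belief changes only in rounds where defection has positive probability. By Step 1, the next history on the path is then starved. Thus $\rho(h_t)\le\rho^*$, and the probability of no defection is at least $1-s/2$.

*Step 3: the split is far away.* By the proof of Lemma 4, the history $h_{\sigma+1}$ has fewer anchors than $A$ and has lowest value $\ell$. Since $D(\ell)\ge s$, Lemma 3 and (1) give $X(h_{\sigma+1})\ge s/(2(1-\delta))$. Hence
$$\frac1\delta\ge X(h)\ge\mathbb E[\delta^{\sigma+1}]\,\frac{s}{2(1-\delta)},\qquad\text{so}\qquad\frac{\mathbb E[\delta^\sigma]}{1-\delta}\le\frac8s.$$

*Step 4: the seller earns too little.* Her profit at $h$ is at most her revenue, which we divide into three parts.

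- Before round $\sigma$ and before any defection, she receives at most $\ell\le1$ per unit. This totals at most $X(h)\le2$.
- From a defection onward, the buyer's expected utility is nonnegative. His expected discounted payments are therefore at most $1/(1-\delta)$. By Step 2, this part contributes at most $s/(2(1-\delta))$.
- From round $\sigma$ onward, the same bound on payments applies. By Step 3, this part contributes at most $8/s$.

Together with Lemma 1(c), these bounds give
$$\frac{s}{1-\delta}\le2+\frac{s}{2(1-\delta)}+\frac8s.$$
Since $s\le1$, it follows that $1-\delta\ge s^2/20$. This contradicts (1). ∎

### 4.4 Profit Guarantees

Throughout this subsection, Assumption 1 holds and $\delta\ge\delta_0$. Without naive buyers there is only one anchor.

**Corollary 1.** *If $\mu=1$, then in every natural equilibrium all types buy the contract of $\ell$ in every round. The seller learns nothing and earns $\Pi(\ell)/(1-\delta)$.*

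Now add naive buyers without changing $\ell$. They raise the long-run profit from a sophisticated buyer with value $v$ exactly when some naive value $x$ satisfies
$$(v-x)D(x)>(v-\ell)D(\ell).$$
In that case the buyer's long-run utility rises as well. The condition cannot hold if $D$ is constant.

**Corollary 2.** *Let $Q=\{0,1\}$ and $c=0$, so that Assumption 1 holds automatically. On the path of every natural equilibrium, sophisticated buyers reject all prices above the lowest value in the prior.*

In this case, if naive and sophisticated values have the same support, the equilibrium of Appendix B meets the hypotheses of Patel et al. It uses thresholds, every price it posts before naive types are ruled out is a remaining naive value, and Lemma 1(c) gives their revenue baseline. So the vanishing of their guarantee as $\delta\to1$ cannot be avoided in their model. Random costs change this.

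**Corollary 3.** *Let $Q=\{0,1\}$, and let the cost of the unit have distribution function $z^k$ on $[0,1]$, where $k>0$. Suppose every value in $V$ is naive with positive probability, and consecutive points of $V\cup\{0\}$ are at most $w$ apart. Then every natural equilibrium has*
$$(1-\delta)W\ \ge\ \Big(\frac{k}{k+1}\Big)^{k+1}\mathbb E[\Pi(v)]-w-2(1-\delta)\lceil\log_2n\rceil.$$

*Proof.* Here $D(x)=x^k$ and $\Pi(x)=x^{k+1}/(k+1)$. The function $u(v,\cdot)$ increases up to $x^*=kv/(k+1)$, so $b_V(v)\ge x^*-w$. A naive buyer's apparent value satisfies the same bound. Since $\Pi$ is nondecreasing and $1$-Lipschitz,
$$\Pi(a)\ge\Pi(x^*)-w=\Big(\frac{k}{k+1}\Big)^{k+1}\Pi(v)-w.$$
Now apply (2). ∎

The factor is $1/4$ for uniform costs. The comparison is with the first-best surplus, so it also holds against the commitment profit.

For an example, let costs be uniform on $[0,1]$, and let values be uniform on $\{\frac{1}{2n},\frac{3}{2n},\dots,\frac{2n-1}{2n}\}$, independently of sophistication. Assumption 1(c) holds because a tie would require $x+x'=v$, which parity rules out. A sophisticated buyer imitates about half his value. The table gives per-round payoffs as $\delta\to1$, the naive fraction tends to zero, and then $n\to\infty$. The last row uses the monopoly price for each cost, which is optimal under commitment [Baron and Besanko 1984].

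| Setting | Seller | Buyer |
|---|---|---|
| No commitment, no naive buyers | $0$ | $0$ |
| No commitment, arbitrarily few naive buyers | $1/24$ | $1/12$ |
| Commitment, no naive buyers | $1/12$ | $1/24$ |

Here a trace of naivete restores half of the commitment profit and all of the welfare attained under commitment.

## 5 Continuous Values

We now allow continuous values, and instead take prices to be discrete. This section does not use Assumption 1. Its assumptions are as follows.

- There is one unit. The seller makes no offer or posts a price from a grid $0\le x_1<\dots<x_n<x_{n+1}=1$, where $n\ge2$.
- The cost $c$ has no atom at $x_1,\dots,x_n$, and $\Pr[c<x_2]>0$.
- Sophisticated values have an atomless distribution $F^S$ on $[x_1,1]$.
- Naive values lie in $[x_1,1)$, and each cell $[x_i,x_{i+1})$ contains a positive mass of naive buyers.

A naive buyer's apparent value is his value rounded down to the grid. The *block* $I$ of a history is the set of naive apparent values that would produce its answers. A history, or a buyer's behavior, is *consistent* if it keeps $I$ nonempty. A *split* is a price in $I$ above $\min I$.

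Let $b_I(v)$ maximize $u(v,x)$ over $x\in I$. At most one grid point has $D(x)=0$, so each equation $u(v,x)=u(v,x')$ with $x\ne x'$ has at most one solution $v$. Thus
$$g(v)=\min_{i<j\le n}|u(v,x_i)-u(v,x_j)|$$
is positive for all but finitely many $v$. A sophisticated buyer's apparent value $a$ is $b_I(v)$ for the initial block $\{x_1,\dots,x_n\}$.

We require two properties after every consistent history.

**Property 3 (Naive-Justified Prices).** The seller makes no offer or posts a price in $I$.

**Property 4 (Baseline Acceptance).** If the price $\min I$ is posted, it is accepted with probability one.

Property 3 is the first condition of Patel et al., extended to let the seller withhold the good. Property 4 strengthens their revenue baseline, and is the reason that baseline holds in their example.

**Theorem 2.** *Fix a grid, a cost distribution and a prior as above. For all $\delta$ sufficiently close to $1$, there is a PBE satisfying Properties 3 and 4. As $\delta\to1$, the seller's profit $W$ satisfies $(1-\delta)W\to\mathbb E[\Pi(a)]$, uniformly over all such equilibria.*

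*Proof.* Existence is proved in Appendix C. For convergence, we normalize all payoffs by $1-\delta$. For a consistent history $h$, let $m_h$ be the prior multiplied by each type's probability of giving the answers in $h$. The belief at $h$ is proportional to $m_h$. We weight the seller's profit by the total mass $|m_h|\le1$.

If the block is a singleton $\{x\}$, then Properties 3 and 4 and the seller's optimality imply that she sells at $x$ exactly when $c<x$. Consistent behavior then yields profit $\Pi(x)$ and utility $u(v,x)$.

Let $\tau$ be the first time the block is a singleton, and let $x_\tau$ be its element. If $\tau=\infty$, let $x_\tau$ be any element of the limiting block. We prove the following claim by induction on $k$.

> There is a function $\eta_k(\delta)\to0$ such that, in every such equilibrium, $\mathbb E[1-\delta^\tau]\le\eta_k$ from every history with $1\le|I|\le k$ and under every consistent behavior of the buyer.

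Take $\eta_1=0$. Now let $h$ have a block $I$ of size $k+1$, and put $\ell=\min I$. Let $\Phi$ be the $m_h$-integral of $\Pi$ at the buyer's apparent value within $I$, which is $b_I(v)$ for a sophisticated buyer.

Suppose first that the seller splits. Both answers lead to smaller blocks, so $\mathbb E[1-\delta^\tau]\le\eta:=\eta_k+1-\delta$. Consistent behavior therefore gives utility within $2\eta$ of $\mathbb E[u(v,x_\tau)]$, and profit within $2\eta$ of $\mathbb E[\Pi(x_\tau)]$. By behaving as naive $b_I(v)$, the buyer gets at least $u(v,b_I(v))-2\eta$. His equilibrium behavior is almost surely consistent, so it satisfies
$$\Pr[x_\tau\ne b_I(v)]\le\min\{1,4\eta/g(v)\}.$$
Hence the weighted profit after any split is within $\xi$ of $\Phi$, where
$$\xi=2\eta+\int\min\{1,4\eta/g(v)\}\,dF^S(v).$$
By dominated convergence, $\xi\to0$.

Now let $\sigma$ be the round of the first split after $h$. It is the same for all consistent behaviors, and $m_h$ is unchanged until then. In each round $t<\sigma$ the seller earns at most $(\ell-c_t)^+$, and the event $\{\sigma\ge t\}$ is independent of $c_t$. She could also split at once. Her weighted profit $W_h$ therefore satisfies
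$$\Phi-\xi\le W_h\le|m_h|\,\Pi(\ell)\,\mathbb E[1-\delta^\sigma]+\mathbb E[\delta^\sigma]\,\Phi+\xi+(1-\delta).\tag{4}$$

The measure $m_h$ contains all naive buyers in the second cell of $I$, and $\Pi$ is strictly increasing on the grid. So $\Phi-|m_h|\Pi(\ell)\ge\kappa$ for a constant $\kappa>0$ that does not depend on $h$ or $\delta$. By (4),
$$\mathbb E[1-\delta^\sigma]\le(2\xi+1-\delta)/\kappa.$$
Adding $\eta$ to this bound gives a valid $\eta_{k+1}$, which proves the claim.

Finally, (4) implies $|W_h-\Phi|\le\xi+1-\delta$. At the initial history, $\Phi=\mathbb E[\Pi(a)]$. ∎

The calculation in Corollary 3 applies here too, with $w$ the largest gap in $\{0,x_1,\dots,x_{n+1}\}$. For uniform costs, the limiting profit is at least $\frac14\mathbb E[\Pi(v)]-w$. This holds for every atomless $F^S$, however small the naive fraction is.

## 6 Discussion

Patel et al. propose selecting equilibria of the fully sophisticated game by adding naive buyers and then letting their probability vanish. For natural equilibria, finitely many values and $\delta\ge\delta_0$, Theorem 1 determines the behavior that this procedure selects. When naive values have full support, the buyer in effect names the unit price $x$ that maximizes $(v-x)D(x)$, and the seller supplies her preferred quantity at that price. She makes every offer, yet she earns the profit of a supplier facing a monopsonist.

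Both theorems rely on equilibrium refinements and on a finite induction. The threshold $\delta_0$ depends on the spacing of the values, and the convergence in Theorem 2 is for a fixed grid and prior. We do not know whether the same profit is guaranteed when values and prices are both continuous. The case of intermediate levels of buyer patience also remains open.

## A Proof of Lemma 2

After any history, the remaining values form a block $I=\{y_1<\dots<y_k\}\subseteq A$. The belief is the prior conditioned on $I$.

**Part (a).** Any menu leads these values to buy quantities $q_1\le\dots\le q_k$. Their payments satisfy $p_i-p_{i-1}\le y_i(q_i-q_{i-1})$, where $q_0=p_0=0$. Consider the menu that makes all these inequalities tight. Since ties go to the larger quantity, it leads to the same quantities, and hence to the same information. Its payments are weakly higher, and $p_i\ge y_1q_i$.

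It therefore suffices to consider finitely many menus for each block, all of which satisfy Property 1. The seller has a discounted decision problem with finitely many blocks and actions, and with i.i.d. observed costs. Its Bellman equation gives an optimal pure stationary policy.

Define the *regret* in a round against value $z$ as $\pi(z,c)$ minus the seller's profit. Regret lies in $[0,2]$, and its nonnegativity gives the upper bound in (2). For the lower bound, the seller can identify the value by binary search in $\lceil\log_2n\rceil$ rounds, using posted prices for quantity $1$. She then offers the contract of that value forever.

**Part (b).** An optimal strategy is almost surely optimal after each history it reaches. Otherwise, switching to the policy in (a) would improve it. Fix such a history, with block $I$ and $y=\min I$.

If a menu does not split $I$, the continuation value is unaffected by it. All values buy an item that $y$ is willing to buy, so the profit is at most $\pi(y,c)$. By Assumption 1(b), equality almost surely requires the contract of $y$. Offering only that contract attains equality without splitting $I$. Hence every non-splitting round almost surely sells the contract of $y$.

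Suppose now that $|I|\ge2$ and $D(y)<1$. Let $y'$ be the second-lowest value in $I$, and let $M>0$ be the probability of a value above $y$. Let $\sigma$ be the first splitting round. We bound the optimal expected discounted regret $R$ in two ways.

For the upper bound, let the seller offer the contract of $y$ in every round. In the first round with $q:=q(y,c)<1$, she adds the item
$$\big(1,\ yq+y'(1-q)\big).$$
Value $y$ still buys its contract, and all higher values buy the new item. If the new item is bought, she identifies the value in at most $n$ further rounds and then offers its contract. This strategy has no regret against $y$. Since $\Pr[q(y,c)<1]\ge1-D(y)\ge\lambda$, we get
$$R\le2M(1/\lambda+n).$$

For the lower bound, each round $t<\sigma$ has regret at least $d_t=\pi(y',c_t)-\pi(y,c_t)$ against every value above $y$. We have $d_t\in[0,1]$ and $\mathbb E[d_t]\ge(y'-y)D(y)\ge\Delta s$. Moreover, $d_t$ is independent of the event $\{\sigma\ge t\}$, and $\sigma$ does not depend on the buyer's value in $I$. Therefore
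$$R\ge M\Big(\mathbb E\sum_{t\le\sigma}\delta^td_t-1\Big)\ge M\Big(\Delta s\;\mathbb E\sum_{t\le\sigma}\delta^t-1\Big).$$
Comparing the two bounds, the factor $M$ cancels:
$$\mathbb E\sum_{t\le\sigma}\delta^t\le\frac{2/\lambda+2n+1}{\Delta s}\le\frac{4n}{\lambda\Delta s}.$$

Value $x$ misses its contract only in splitting rounds and while its block has a minimum below $x$. It encounters fewer than $n$ splitting rounds and fewer than $n$ such blocks. By hypothesis, the minimum $y$ of each such block has $D(y)<1$. The expected discounted number of these rounds is thus at most $n+4n^2/(\lambda\Delta s)\le C$. ∎

## B Proof of Theorem 1, Part 1

**Strategies and Beliefs.** Consider a belief with anchor set $A$ and lowest value $\ell$.

- Sophisticated buyers with $v\ge\ell$ imitate. Those with $v<\ell$ choose as naive buyers with value $v$.
- The seller uses the policy of Lemma 2(a) for the current distribution of apparent values.
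- After a zero-probability choice, the belief becomes a point mass on $(\max V,S)$. Otherwise it follows Bayes' rule.

These strategies are pure, Markovian and satisfy Properties 1 and 2. They are monotone because $u$ has increasing differences, which makes $b_A$ nondecreasing.

**Seller's Incentives.** By Lemma 3, whatever she posts, she faces the problem of Lemma 2. Her policy is optimal for it.

**Buyer's Incentives.** It suffices to check one-shot deviations at an arbitrary menu. The lowest value never decreases. A buyer with $v\le\ell$ therefore has zero continuation utility after every item, and his myopic choice is optimal.

Now let $v>\ell$ and $x=b_A(v)$. By Lemma 3, imitation gives continuation utility at least $u(v,x)/(1-\delta)-C$. Any other item has one of two effects.

- It leads to a lowest value of at least $v$, and so to zero continuation utility.
- It leads to a block $A'$ with $x\notin A'$ and $\min A'<v$. The continuation utility is then at most $u(v,b_{A'}(v))/(1-\delta)+C$.

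Since $u(v,x)\ge g$, in both cases the continuation utility is at most $(u(v,x)-g)/(1-\delta)+C$. The current gain is at most $1$, so (1) shows that the deviation is unprofitable. ∎

## C Existence in Theorem 2

**A Restricted Game.** Restrict the seller to the offers allowed by Property 3, and force the buyer to accept $\min I$. A *node* is a sequence of splits and answers. There are finitely many nodes.

A seller policy specifies, at each node, a measurable map from costs to distributions over offers. A buyer *plan* specifies an answer to each split at each node. A buyer strategy is a measurable map from values to distributions over the finitely many plans. Both strategy sets are convex and weak\* compact.

At each node, the seller's weighted profit and the utility of each plan depend continuously on finitely many integrals of these maps. The utility is also jointly continuous in the buyer's value. Let the seller's best responses be the policies that are optimal at every node. Let the buyer's be the strategies that, for almost every value, use only plans that are optimal after every split at every node. Backward induction shows that both sets are nonempty and convex, and continuity shows that their graphs are closed.

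We apply the theorem of Glicksberg [1952]: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values. After changing the fixed point on null sets of costs and values, we obtain an equilibrium of the restricted game.

The convergence proof in Section 5 uses only deviations available in this game, so its bound $\eta_n$ applies. Also, a buyer with $v\ge\min I$ never accepts a split above his value, and his continuation utility is nonnegative.

**Extension to the Full Game.** After a consistent history, we add the following rules.

- Buyers with $v<\min I$ act myopically.
- Buyers with $v\ge\min I$ accept all prices up to $\min I$.
- Buyers with $v\ge\min I$ reject all prices above $\max I$, unless $D(\max I)=0$. In that case they act myopically.

After an inconsistent answer, the belief is permanently a point mass on value $1$. The seller then posts $1$ and all buyers act myopically. This continuation is an equilibrium and gives every buyer zero.

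**Buyer's Incentives.** Buyers with $v<\min I$ have no future utility, so myopic play is optimal. For the others, the answers to splits remain optimal, and accepting a price up to $\min I$ is at least as good as rejecting it.

Consider a price $p>x:=\max I$, and suppose $D(x)>0$. Accepting gives $v-p$ in total, so rejecting is optimal if $v\le p$. If $v>p$, rejecting and then behaving as naive $x$ gives at least
$$\delta(v-x)\frac{(1-\eta_n)D(x)}{1-\delta}.$$
For $\delta$ close enough to $1$, this is at least $v-x>v-p$, for all such $v$ and $x$.

If $D(\max I)=0$, then $I=\{x_1\}$ and the seller almost surely makes no offers. Continuation utility is zero after either answer, so myopic play is optimal. This block is reached only by rejecting the split $x_2$, which no buyer with $v>x_2$ does. Under the seller's belief, prices above $x_1$ are therefore still rejected with probability one.

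**Seller's Incentives.** The additional prices leave the node unchanged with probability one. A price below $\min I$ earns less than the price $\min I$, and a price above $\max I$ is equivalent to no offer. Her policy remains optimal, and the resulting PBE satisfies Properties 3 and 4. ∎
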